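# RUBATO: Temporal Motifs Are as Easy to Approximate as Static Ones When Timestamps Are Noisy or Shuffled

Claude

*Autonomous unpublished manuscript*

**Abstract.** A temporal motif is a small graph whose edges must occur in a prescribed order within a time $\delta$. The order makes counting hard: even for stars, a worst-case approximation algorithm needs an exponent that grows with the motif, unless Clique is fixed-parameter tractable. We show that this hardness disappears when the timestamps are noisy or shuffled, even though the graph stays adversarial. We give an algorithm that returns a relative $\varepsilon$-approximation on every input. Under Laplace noise whose scale is any constant fraction of $\delta$, its expected time is linear in the number of edges for every motif whose topology is a tree, whatever the order, directions and multiplicities of its edges. It remains almost linear under Gaussian noise, and on the timestamp-shuffled version of any network. More generally, for every motif the optimal exponent under noise equals that of detecting its static topology in a coloured graph. Finally, we show that noise does not help exact counting, and that bounded uniform noise does not help approximation.

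## 1 Introduction

Counting small patterns is a standard way to describe a network. When the edges carry timestamps, the usual patterns are the temporal motifs of Paranjape, Benson and Leskovec [17], whose $\ell$ edges must appear in a given order and within a time $\delta$. These constraints are expensive: Liu, Benson and Charikar [12] showed that they make even stars NP-hard to detect.

Sarpe and Vandin [18] set the goal of approximating the count of a motif of any topology, with a rigorous guarantee, at a cost that scales to very large networks. Their algorithm PRESTO enumerates the instances in random time windows, and performs well in practice. Its provable running time, however, keeps the factor $\hat\kappa^{\ell-1}$ of exact enumeration, where $\hat\kappa$ is the largest number of edges in a window of length $\delta$. In the worst case, an exponent that grows with $\ell$ is unavoidable (Section 4.2).

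The hard inputs rely on timestamps placed with great precision. We ask what remains of the hardness when such placement is impossible, and show that only the hardness of the static topology remains.

### Our contributions

In this summary the motif and the accuracy are fixed, and $m$ is the number of edges.

- We present RUBATO, an algorithm whose approximation guarantee holds on every input (Theorem 3.2). Only its running time depends on the timestamps being random. It needs no lower bound on the count and no knowledge of the noise parameters.

- For every motif whose topology is a tree, we prove the expected running times below (Theorem 3.7). Here $\sigma$ is the scale of the noise, and $\delta/\sigma$ is any constant. A topology of treewidth $w$ costs a further factor $\hat\kappa^{w}$.

| Timestamps of an arbitrary network are | Expected time |
|---|---|
| perturbed by Laplace noise | $O(m)$ |
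| perturbed by Gaussian noise | $m\,(\log m)^{O(1)}$ |
| kept with probability $0.99$, and otherwise perturbed by power-law noise | $m\,(\log 2\sigma)^{O(1)}$ |
| randomly permuted among the edges | $m^{1+o(1)}$ |

- For every motif, we show that the optimal exponent under noise equals the optimal exponent of coloured static detection of its topology (Theorem 4.2). This equivalence is unconditional. It yields a dichotomy: a class of motifs is tractable under noise exactly when its topologies have bounded treewidth (Corollary 4.3).

- We show that stars remain W[1]-hard if one asks for exact counts, or if the noise is uniform on a bounded interval (Theorem 4.4).

The algorithm samples static occurrences that respect the temporal constraints at a coarse resolution. Noise alone does not make such samples likely to be valid. If nearly all occurrences share two edges, and these are out of order, they all fail together. RUBATO therefore refines the resolution at the timestamps of each rejected sample, and stops refining at the first valid one. We prove that each new sample has a fresh chance of being valid, and that stopping at the first success leaves a sampler with a good acceptance rate.

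## 2 Preliminaries

**Definition 2.1.** A *temporal network* $T=(V,E)$ is a loopless directed multigraph with $m\ge2$ edges and no isolated nodes, in which every edge $e$ has a timestamp $t_e\in\mathbb Z$.

The unit of time is the precision of the clock, which may be arbitrarily fine. Ties are allowed. The input is sorted by timestamp and then by endpoints. An *interval* $I$ is a set of consecutive integers, and $|I|$ is its number of points.

**Definition 2.2.** A *temporal motif* $M=(x_1,y_1),\dots,(x_\ell,y_\ell)$ is a sequence of $\ell\ge2$ directed edges that form a loopless, weakly connected multigraph on $k$ nodes. Its *topology* $H$ is the underlying simple undirected graph.

A *match* is a sequence $u=(e_1,\dots,e_\ell)$ of distinct edges of $T$ such that, for some injective $\phi:V(H)\to V$, each $e_i$ goes from $\phi(x_i)$ to $\phi(y_i)$. For an integer $\delta\ge1$, the match is a *$\delta$-instance* if
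$$t_{e_1}<t_{e_2}<\dots<t_{e_\ell}\le t_{e_1}+\delta. \tag{1}$$

We write $C_M$ for the number of $\delta$-instances, and $\hat\kappa$ for the largest number of edges with timestamps in an interval $[t,t+\delta]$.

**Motif approximation problem.** Given $T$, $M$, $\delta$ and $\varepsilon,\eta\in(0,1)$, output $C'_M$ with $\mathbb P(|C'_M-C_M|>\varepsilon C_M)\le\eta$.

An *$(\varepsilon,\eta)$-approximation algorithm* must meet this guarantee on every fixed input. Throughout, $O(\cdot)$ hides factors that depend only on $\ell$, and $\tilde O(\cdot)$ also hides powers of $\log m$. Arithmetic on timestamps and counts has unit cost.

**Static problem.** Given a graph $G$ and a colouring $\chi:V(G)\to V(H)$, a *copy* of $H$ is a map $\phi:V(H)\to V(G)$ that preserves edges and satisfies $\chi(\phi(v))=v$ for all $v$. *Coloured $H$-detection* asks whether a copy exists.

When the edges of $G$ have nonnegative integer weights, the weight of a copy is the product of its edge weights. A *static call* computes the total weight of all copies and builds a sampler that draws a copy in proportion to its weight. Put $w=0$ if $H$ is a tree, and let $w$ be the treewidth of $H$ otherwise. Standard dynamic programming performs a static call on $m$ edges in time $O(m^{1+w})$, after which a draw takes time $O(\log m)$.

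We consider two kinds of random timestamps. In both, the nodes and the endpoints of the edges are arbitrary and fixed.

**Definition 2.3.** Let $\sigma\ge1$ and $0<\lambda\le1$. A distribution of $t\in\mathbb Z^E$ is *$(\sigma,\lambda)$-smooth* if
$$\mathbb P(t_e=x,\ t_{-e}=y)\ \ge\ \frac{\lambda}{|I|}\;\mathbb P(t_e\in I,\ t_{-e}=y) \tag{2}$$
for every edge $e$, every assignment $y$ of timestamps to the other edges, every interval $I$ with $|I|\le\sigma$, and every $x\in I$.

This is a local, discrete form of Muckenhoupt's $A_1$ condition. It does not require independence. Since (2) is linear in the distribution, it is preserved by mixtures.

**Definition 2.4.** The *shuffle* of a network reassigns its $m$ timestamps to its $m$ edges by a uniformly random bijection.

Shuffles are a standard null model for judging motif counts. We assume nothing about the timestamps being shuffled, so they may be arbitrarily skewed.

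**Lemma 2.5.** *Let $t_e=a_e+\xi_e$, where the $a_e$ are arbitrary integers and the $\xi_e$ are independent.*

1. *(Laplace noise.) If $\mathbb P(\xi_e=x)\propto e^{-|x|/\sigma}$, then $t$ is $(\sigma,1/e)$-smooth.*
2. *(Sparse power-law noise.) Suppose $\xi_e=0$ with probability $1-\rho$, and otherwise $\xi_e$ is drawn with probability proportional to $e^{-|x|/\sigma}/(1+|x|)$. Then $t$ is $(\sigma,\Omega(\rho/\log 2\sigma))$-smooth.*

*Proof.* By independence it suffices to check (2) for the law of one $\xi_e$. In case 1, probabilities within $I$ differ by a factor of at most $e$.

In case 2 the normalising constant is $W=O(\log2\sigma)$. Let $q=|I|\le\sigma$. If $I$ meets $[-q,q]$, then every $x\in I$ has $|x|\le2q-1$, and so has probability at least $\rho/(2e^2Wq)$. Otherwise $|x|>q$ throughout $I$, and probabilities within $I$ differ by a factor of at most $2e$. ∎

### 2.1 Related Work

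Paranjape et al. [17] gave fast exact algorithms for particular small motifs. Mackey et al. [13] enumerate any motif in time $O(m\hat\kappa^{\ell-1})$. The sampling methods of [12, 18, 20] run an enumerator on sampled windows or around sampled edges. The closest algorithms to ours are those of Pan, Bhalerao, Seshadhri and Talati [15, 16], which sample paths or spanning trees of the motif under relaxed temporal constraints. Their sample size grows with the ratio of the relaxed count to the true count, and this ratio can be unbounded.

On the complexity side, Madathil, Meeks and Roth [14] count temporal homomorphisms exactly for patterns of bounded *toadwidth*, a measure that depends on the edge order. Čertík [4] shows that unbounded toadwidth implies #W[1]-hardness for totally ordered patterns. These results concern the worst case. We know of no earlier running-time analysis for noisy or shuffled timestamps.

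Our setting is the smoothed analysis of Spielman and Teng [19]. Beier and Vöcking [3] obtained smoothed algorithms by revealing numbers at increasing precision. Their method uses an upper bound on the noise density and a number of precision levels polynomial in the input size, which here would cost $m^{\Theta(\ell)}$. Theorem 4.4 shows that such an upper bound is not enough for our problem.

We use several known tools. Refining a proposal at rejected points is the idea of adaptive rejection sampling [8], and learning constraints from random violators goes back to Clarkson [5]. We keep nodes distinct by colour coding [1] and the union estimator of [10], as Arvind and Raman [2] do. The final stopping rule is that of [6].

## 3 RUBATO: Approximating Temporal Motif Counts by Refining Time

Section 3.1 describes the algorithm up to one subroutine, `Split`. Sections 3.2 and 3.3 specify it for noisy and for shuffled timestamps. Section 3.4 bounds the running time.

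### 3.1 General Approach

**Colourings.** Draw $h=\lceil k^k\ln(6/(\varepsilon\eta))\rceil$ independent uniform maps $\chi_1,\dots,\chi_h:V\to V(H)$. A match with node map $\phi$ is *aligned* with $\chi_a$ if $\chi_a(\phi(v))=v$ for all $v$.

**Windows.** The *period* $P_j$ is the interval $[j\delta,(j+1)\delta)$. For each period that contains a timestamp, *window $j$* is $P_j\cup P_{j+1}$. Let $E_j$ be its set of edges and $m_j=|E_j|$. Then $\sum_jm_j\le2m$ and $m_j\le2\hat\kappa$. An instance *belongs* to window $j$ if its first timestamp is in $P_j$.

**Marks and cells.** Each window keeps its own set of *marks* $Q\subseteq P_j$, with $j\delta\in Q$. A *gap* is a maximal unmarked interval of $P_j$. We extend marks and gaps to $\mathbb Z$ with period $\delta$. The marks, taken as singletons, and the gaps then partition $\mathbb Z$ into *cells*, ordered from left to right.

**Candidates.** A *pattern* is a sequence of cells
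$$I_1\le I_2\le\dots\le I_\ell\le I_1+\delta,\qquad I_1\subseteq P_j,$$
in which $I_i=I_{i+1}$ only if this cell is a gap. A *candidate* is a pair $(a,u)$, where $u$ is a match aligned with $\chi_a$ whose timestamps lie, in order, in the cells of a pattern. It is *valid* if $u$ is a $\delta$-instance.

**Lemma 3.1.** *For every set of marks $Q$ of window $j$:*

1. *The valid candidates are exactly the pairs $(a,u)$ where $u$ is an instance that belongs to window $j$ and is aligned with $\chi_a$. Their number $N_j$ does not depend on $Q$.*
2. *Given a candidate and a gap $I\subseteq P_j$, list the values $t_{e_i}-\delta$ for its edges in $I+\delta$, and then the values $t_{e_i}$ for its edges in $I$, each group by increasing $i$. If the list is strictly increasing for every gap, the candidate is valid. In particular, an invalid candidate has an edge in a gap.*
3. *With at most $h(4|Q|)^\ell$ static calls on at most $m_j$ edges each, one can count the candidates and sample them uniformly.*

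*Proof.* Part 1 holds because the cells of an instance form a pattern.

For part 2, consider one inequality of (1). If its two sides lie in different cells, the pattern implies it. If they lie in the same gap, the hypothesis implies it. They can lie on the same mark only for the last inequality, which then holds with equality.

For part 3, the window has at most $4|Q|$ cells, and so at most $(4|Q|)^\ell$ patterns. Fix a pattern and an index $a$, and colour the nodes by $\chi_a$. Consider two nodes whose colours are adjacent in $H$. Give this pair as weight the number of ways to choose distinct edges of $E_j$ between them, one for each motif edge between their colours, with the prescribed direction and cell. Cells are equal or disjoint, so the weight is a product of falling factorials. All weights are found in expected time $O(m_j)$ by hashing node pairs. A candidate with this pattern and index is exactly a copy of $H$ together with one such choice for each edge of $H$. ∎

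The subroutine `Split` is deterministic. It adds at most $b$ marks inside each gap, and it leaves unchanged any gap that remains from an earlier call.

> **Algorithm 1: RUBATO**
>
> 1. Draw $\chi_1,\dots,\chi_h$, and set $s=\lceil18\varepsilon^{-2}\ln(4/\eta)\rceil$.
> 2. For each window $j$, set $Q=\{j\delta\}$ and repeat:
>    - (a) Apply `Split`, and compute the number $Z_j$ of candidates. If $Z_j=0$, leave the loop.
>    - (b) Draw a uniform candidate. If it is valid, leave the loop.
>    - (c) Mark the midpoint of a longest gap. Mark the $\ell$ timestamps of the candidate, modulo $\delta$.
> 3. Let $Z=\sum_jZ_j$. If $Z=0$, return $0$.
> 4. Draw uniformly from the $Z$ final candidates until $s$ draws are *successes*. A success is a valid $(a,u)$ in which $a$ is the least index aligned with $u$.
> 5. Return $C'_M=Zs/D$, where $D$ is the number of draws in step 4.

From now on $Z_j$ denotes the final value, and $R_j$ is the number of draws made in step 2 for window $j$. Let $\bar C$ be the number of instances aligned with at least one colouring.

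**Theorem 3.2.** *RUBATO is an $(\varepsilon,\eta)$-approximation algorithm. On every input, $R_j\le m_j+1$.*

*Proof.* By Lemma 3.1(2), each invalid draw marks the timestamp of an edge that was in a gap. This gives the bound on $R_j$.

An instance is missed by all colourings with probability at most $(1-k^{-k})^h\le\varepsilon\eta/6$. By Markov's inequality, $(1-\varepsilon/3)C_M\le\bar C\le C_M$ with probability at least $1-\eta/2$.

If $Z=0$, then $\bar C=0$ and the output is $\bar C$. If $Z>0$, some window stopped at a valid candidate, so $\bar C>0$. Each draw in step 4 is then a success with probability $\mu=\bar C/Z$.

Put $\zeta=\varepsilon/2$. If $C'_M>(1+\zeta)\bar C$, the first $\lfloor s/((1+\zeta)\mu)\rfloor$ draws contain at least $s$ successes. If $C'_M<(1-\zeta)\bar C$, the first $\lceil s/((1-\zeta)\mu)\rceil$ draws contain at most $s$. By the Chernoff bounds, each event has probability at most $\exp(-\zeta^2s/(3+3\zeta))\le\eta/4$. Finally, $(1-\varepsilon/3)(1-\varepsilon/2)\ge1-\varepsilon$. ∎

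The next lemma explains why one valid draw is enough to stop refining.

**Lemma 3.3.** *Fix the input and the colourings. Then $\mathbb E[Z_j]=N_j\,\mathbb E[R_j]$ for every window, and $\mathbb E[D]\le sh\,\mathbb E[\max_jR_j]$.*

*Proof.* Let $Z^{(i)}$ be the number of candidates at the $i$-th draw. Given the earlier draws, this draw is valid with probability $N_j/Z^{(i)}$, and in that case $Z_j=Z^{(i)}$. If no draw is valid, then $Z_j=0$. Hence
$$\mathbb E[Z_j]=\sum_{i\ge1}\mathbb E\Big[\mathbf 1\{R_j\ge i\}\cdot\frac{N_j}{Z^{(i)}}\cdot Z^{(i)}\Big]=N_j\,\mathbb E[R_j].$$
If $\bar C=0$, step 4 is not run and $D=0$. Otherwise $\mathbb E[D]=s\,\mathbb E[Z]/\bar C$, and the second claim follows from $\sum_jN_j\le h\bar C$. ∎

The whole cost is therefore governed by the $R_j$. To bound them, let the timestamps be random, and fix the colourings and a window. The *history at draw $i$* consists of:

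- the first $i$ candidates drawn in this window, recorded by the identities of their edges;
- the sets of marks in force at these draws;
- the cell $I_e$ of every edge $e\in E$, with respect to the marks in force at draw $i$.

**Lemma 3.4.** *Suppose `Split` acts in the same way on all inputs in the support of the distribution. Given a history of positive probability, the timestamps have their original law conditioned on the box $B=\prod_eI_e$.*

*Proof.* Timestamp vectors outside $B$ cannot produce the history. The timestamps of the first $i-1$ candidates have been marked, so their cells are singletons and all vectors in $B$ agree on them. Along the given sequence of draws, all vectors of the support that lie in $B$ therefore produce the same sets of marks.

Cells only get finer, so these vectors also put each edge in the same cell at every earlier draw. They thus have the same candidate sets. Each of them produces the history with the same probability, $\prod_{i'\le i}1/Z^{(i')}$. The claim follows from Bayes' rule. ∎

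We say that the algorithm has *progress $(R_0,p)$* if, for every window, every $i>R_0$ and every history at draw $i$, the $i$-th candidate is valid with conditional probability at least $p$.

Let $\Pi$ record the period of every edge. It determines the windows and the $m_j$, and it is determined by any history. A further draw takes place only if the current one is invalid, so progress $(R_0,p)$ implies
$$\mathbb P(R_j>R_0+n\mid\Pi)\le(1-p)^n\qquad\text{for all }n\ge0. \tag{3}$$

### 3.2 RUBATO-N: Noisy Timestamps

In RUBATO-N, `Split` marks every point of each gap that has fewer than $\ell$ points. We can take $b=\ell$.

**Lemma 3.5.** *Under a $(\sigma,\lambda)$-smooth distribution, RUBATO-N has progress $\big(\lfloor2\delta/\sigma\rfloor,(\lambda/\ell)^\ell\big)$.*

*Proof.* Suppose some gap has more than $\sigma$ points at draw $i$. Then each of the $i-1$ earlier midpoints was placed at distance at least $\sigma/2$ from all existing marks. These midpoints cut the segment from $j\delta$ to $(j+1)\delta$ into $i$ pieces of length at least $\sigma/2$, so $i\le2\delta/\sigma$. At all later draws, every gap has between $\ell$ and $\sigma$ points.

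Fix a history at such a draw, with box $B$ and current match $(e_1,\dots,e_\ell)$. Summing (2) over $y$ shows that, when one side $I$ of a box has $|I|\le\sigma$, replacing that side by any of its points keeps at least a fraction $\lambda/|I|$ of the probability of the box. Apply this in turn to the distinct edges $e_1,\dots,e_\ell$. By Lemma 3.4, every vector in $I_{e_1}\times\dots\times I_{e_\ell}$ has conditional probability at least $\lambda^\ell/\prod_i|I_{e_i}|$.

It remains to count the vectors that make the candidate valid. Let $I\subseteq P_j$ be a gap with $q$ points, and suppose $n\ge1$ of the candidate's edges lie in $I\cup(I+\delta)$. Since $q\ge\ell\ge n$, the list of Lemma 3.1(2) is strictly increasing for a fraction
$$\binom qn q^{-n}\ \ge\ n^{-n}\ \ge\ \ell^{-n}$$
of their possible values. Different gaps involve different edges. So at least a fraction $\ell^{-\ell}$ of all vectors make the candidate valid. ∎

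### 3.3 RUBATO-S: Shuffled Timestamps

In a shuffle, the timestamps in a gap may be concentrated on a few points. They may also be placed so that the last inequality of (1) almost always fails. Here `Split` removes both obstacles.

Put $d=\lceil\sqrt{\log_2m}\,\rceil$ and $\theta=2^{-d}$. For a gap $I\subseteq P_j$, let $S$ be the multiset of timestamps in $I$. Let $S'$ be the multiset of values $t-\delta$ for the timestamps $t$ in $I+\delta$. Call $I$ *balanced* if it contains disjoint intervals
$$J'_1<\dots<J'_\ell<J_1<\dots<J_\ell$$
such that each $J'_i$ holds at least $\theta|S'|$ elements of $S'$, and each $J_i$ holds at least $\theta|S|$ elements of $S$. The intervals for an empty multiset are omitted.

In RUBATO-S, `Split` tries to build these intervals greedily from the left end of the gap. Each interval starts right after the previous one and is as short as possible. If all of them are completed, the gap is left unchanged. Otherwise `Split` marks the right endpoints of the completed intervals and recurses on the resulting gaps.

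**Lemma 3.6.** *This procedure adds at most $b=(2\ell)^{2d}$ marks to a gap, and leaves all gaps balanced. On the shuffle of any network, RUBATO-S has progress $(0,\theta^\ell)$.*

*Proof.* A failed scan adds fewer than $2\ell$ marks and creates at most $2\ell$ gaps. Each new gap is either a completed interval without its last point, or the remainder on which the scan failed. In both cases it holds less than a fraction $\theta$ of one of the nonempty multisets. Since $\theta^dm\le1$, a multiset is empty after $d$ such reductions. The recursion therefore has depth at most $2d$, which proves the first claim.

`Split` depends only on the marks and on the multiset of all timestamps, which shuffling does not change. So Lemma 3.4 applies. Given a history, the timestamps in each cell are assigned to the edges of that cell by a uniform bijection, independently for different cells.

For each gap $I\subseteq P_j$, give the candidate's edges in $I+\delta$ the targets $J'_1+\delta,J'_2+\delta,\dots$, in order. Give its edges in $I$ the targets $J_1,J_2,\dots$, in order. Reveal these timestamps one at a time. The targets are disjoint, so as long as earlier edges have hit their own targets, no timestamp in the next target has been used. The next edge then hits its target with probability at least $\theta$. All edges hit their targets with probability at least $\theta^\ell$, and in that case the candidate is valid by Lemma 3.1(2). ∎

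### 3.4 Complexity Analysis

We can now prove the main result. Recall that $w=0$ for trees, and that $w$ is the treewidth of the topology otherwise.

**Theorem 3.7.** *Let $L=\log_2(2/(\varepsilon\eta))$. For every motif and every underlying multigraph, the expected running time is*
$$O\Big(A\cdot\big(L\,m\,\mathbb E[\hat\kappa^{w}]+\varepsilon^{-2}L^3\log^2m\big)\Big),$$
*where:*

1. *$A=(\delta/\sigma+\lambda^{-\ell})^{\ell+1}$ for RUBATO-N under any $(\sigma,\lambda)$-smooth distribution;*
2. *$A=2^{O(\sqrt{\log m})}$ for RUBATO-S on the shuffle of any network;*
3. *$A=(1+\delta\sqrt{\log m}/\sigma)^{\ell+1}$ for RUBATO-N when $t_e=a_e+\xi_e$, with arbitrary $a_e$ and independent Gaussian noise $\mathbb P(\xi_e=x)\propto e^{-x^2/(2\sigma^2)}$, $\sigma\ge1$.*

*Proof.* Suppose (3) holds, and put $\Lambda=R_0+1/p$. Step 2(c) adds at most $\ell+1$ marks. Each creates at most two new gaps for `Split`. Hence
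$$|Q|\le\big(1+(\ell+1)R_j\big)(1+2b)$$
throughout the loop. A call of `Split` takes time $O(bm_j+|Q|)$. By Lemma 3.1(3), window $j$ therefore costs
$$O\big(h\,b^\ell\,(R_j+1)^{\ell+1}\,m_j^{1+w}\big).$$

By (3), $\mathbb E[(R_j+1)^{\ell+1}\mid\Pi]=O(\Lambda^{\ell+1})$. The $m_j$ are determined by $\Pi$, and $\sum_jm_j^{1+w}=O(m\hat\kappa^w)$. So step 2 has expected cost $O(hb^\ell\Lambda^{\ell+1}m\,\mathbb E[\hat\kappa^w])$.

There are at most $m$ windows, so (3) also gives
$$\mathbb E\big[\max_jR_j\big]\le R_0+\sum_{n\ge0}\min\{1,m(1-p)^n\}=O(\Lambda\log m).$$
By Lemma 3.3, step 4 makes $O(sh\Lambda\log m)$ draws in expectation. Each takes time $O(h+\log m)$, using prefix sums over the static samplers of nonzero weight. This proves the stated bound with $A=b^\ell\Lambda^{\ell+1}$. Lemmas 3.5 and 3.6 now give parts 1 and 2.

For part 3, let $\mathcal G$ be the event that $|\xi_e|\le K\sigma$ for all $e$. It fails with probability $O(me^{-K^2/4})$. Choose $K\ge1$ with $K=O(\sqrt{\log m})$ so that this is at most $m^{-2\ell-2}$. Since $R_j\le m+1$ on every input and $w\le\ell$, inputs outside $\mathcal G$ contribute no more than the claimed bound.

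Call a history *typical* if every cell $I_e$ meets $[a_e-K\sigma,a_e+K\sigma]$. After $R_0=\lfloor2K\delta/\sigma\rfloor$ draws, every gap has at most $\sigma/K$ points. For a typical history and $x,y\in I_e-a_e$ we then have
$$\frac{|x^2-y^2|}{2\sigma^2}\le1+K^{-2}\le2.$$
So (2) holds with $\lambda=e^{-2}$ for these cells, which are the only intervals used in the proof of Lemma 3.5. The current candidate is thus valid with probability at least $p=(e^2\ell)^{-\ell}$.

A history can be typical only if the preceding one is, and on $\mathcal G$ all histories are typical. Hence (3) holds for $R_j\mathbf 1_{\mathcal G}$, and the calculation above applies. ∎

The refinement loop also has a guarantee with no assumption on the timestamps: it competes with the best set of marks for the given input.

**Proposition 3.8.** *Fix any input, the colourings and a window $j$. Suppose some set $Q^*$ of $r$ marks has at most $KN_j$ candidates, where $K\ge1$. Then $\mathbb E[R_j^{\ell+1}]=O\big((K+r\log(hm))^{\ell+1}\big)$.*

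*Proof.* An aligned pair with first timestamp in $P_j$ fails to be a candidate exactly when it violates an inequality of (1) and the closed interval between the two sides contains a mark.

For each pair that $Q^*$ excludes in this way, fix such an interval, and a translate of some $\tau\in Q^*$ inside it. Put the pair in *class* $\tau$. Call the distance from the translate to the right end of the interval its *depth*. That right end is a timestamp of the pair, so drawing the pair marks it. This removes every member of the class of equal or larger depth.

Given that a draw falls in a class, it is uniform among the remaining members, so with probability at least $1/2$ it removes at least half of them. A class has at most $hm^\ell$ members. The number of draws in classes is therefore dominated by a sum of $O(r\log(hm))$ geometric variables of mean $2$.

Given that a draw falls outside all classes, it is valid with probability at least $1/K$. The number of such draws is dominated by a geometric variable of mean $K$. Minkowski's inequality completes the proof. ∎

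## 4 Optimality

### 4.1 Equivalence with the Static Problem

We use the following form of the counting and sampling theorems of Dell, Lapinskas and Meeks.

**Theorem 4.1 ([7]).** *Fix $\ell$ and $\zeta\in(0,1)$. Let $\mathcal F$ be an $\ell$-uniform hypergraph on $n$ vertices. Suppose an oracle tells, for disjoint vertex sets $X_1,\dots,X_\ell$, whether some hyperedge has one vertex in each. With $(\log n)^{O(1)}$ queries and $n(\log n)^{O(1)}$ time, one can:*

1. *estimate $|\mathcal F|$ within a factor $1\pm\zeta$, with probability at least $2/3$;*
2. *if $\mathcal F\ne\emptyset$, output either "fail" or a hyperedge, where each hyperedge has probability $(1\pm\zeta)/|\mathcal F|$.*

**Theorem 4.2.** *For every motif $M$ with topology $H$, and every $\alpha\ge1$, the following are equivalent.*

1. *Coloured $H$-detection on graphs with $m$ edges has a bounded-error algorithm with running time $\tilde O(m^\alpha)$.*
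2. *For all constants $c,\lambda,\varepsilon,\eta$, some $(\varepsilon,\eta)$-approximation algorithm for $M$ has expected time $\tilde O(m^\alpha)$ under every $(\sigma,\lambda)$-smooth distribution with $\delta\le c\sigma$.*

*Proof.* (2 ⇒ 1.) Take a coloured graph $G$. For each $i$, and each edge of $G$ between a node $x$ of colour $x_i$ and a node $y$ of colour $y_i$, create an edge from $x$ to $y$ with timestamp $i$. Set $\delta=\ell$. An instance must use the timestamps $1,\dots,\ell$ in order, so instances correspond to copies of $H$. A fixed network is $(1,1)$-smooth. Run the approximation algorithm with a time limit given by Markov's inequality, and test whether the output is positive.

(1 ⇒ 2.) Run RUBATO-N without colourings, that is, with $h=1$ and every match regarded as aligned. View the candidates of window $j$ as hyperedges $\{(i,e_i):i\le\ell\}$ on the vertex set $\{1,\dots,\ell\}\times E_j$.

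To answer an oracle query, try every assignment of the sets $X_1,\dots,X_\ell$ to the motif edges, and every pattern. This gives each motif edge a list of allowed edges. Also try every colouring from a family of $O(\log m)$ colourings that aligns all matches [1]. Keep a pair of nodes if it has distinct allowed edges, correctly directed, for all motif edges between its colours. This is a matching problem of constant size once each list for the pair is cut to $\ell$ entries. Then run coloured $H$-detection. A query costs $|Q|^\ell\,\tilde O(m_j^\alpha)$. Assume for now that all answers are correct.

Let $\zeta=\varepsilon/10$. In step 2, test whether $Z_j=0$ with one query. To draw a candidate, relabel the vertices uniformly at random and repeat the sampler of Theorem 4.1 until it does not fail. The law of the draw depends only on the hypergraph, so the proofs of Lemmas 3.4 and 3.5 still apply. Each candidate has probability at most $2/Z^{(i)}$, so the proof of Lemma 3.3 gives $\mathbb E[Z_j]\le2N_j\mathbb E[R_j]$.

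After step 2, estimate each $Z_j$ within a factor $1\pm\zeta$ by taking medians, and let $\hat Z$ be the sum of the estimates. In step 4, choose a window in proportion to its estimate, run the sampler once, and count "fail" as unsuccessful. A draw is then a success with probability $(1\pm\zeta)^2C_M/\hat Z$. As in Theorem 3.2, $\hat Zs/D$ is a relative $\varepsilon$-approximation with probability at least $1-\eta/2$. As in Theorem 3.7, step 4 makes $O(\log m)$ draws in expectation, and the total expected time is $\tilde O(m^\alpha)$.

Finally, run exhaustive enumeration in parallel, which caps the time at $O(m^\ell)$. Repeat each detection and each estimate $O(\log m)$ times, so that the probability of any error among them is at most $\eta m^{-\ell}/2$. Such errors then affect neither the guarantee nor the order of the expected time. ∎

The first reduction uses tied timestamps, but ties are not essential when $y_i=x_{i+1}$ for all $i<\ell$, and every topology has such a motif. Place the $i$-th group of edges at time $i\Delta$, set $\delta=\ell\Delta$, and allow any perturbations smaller than $\Delta/2$. A group contains no directed walk of length two, so an instance must still take one edge from each group.

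For the remaining results we assume that Clique, parameterized by the size of the clique, has no randomized fixed-parameter algorithm. The letter $f$ stands for a computable function.

**Corollary 4.3.** *Let $\mathcal M$ be a recursively enumerable class of motifs. The motif approximation problem for $\mathcal M$ can be solved in expected time*
$$f(\ell,\delta/\sigma,1/\lambda)\cdot\mathrm{poly}\big(m,1/\varepsilon,\log(1/\eta)\big)$$
*under all $(\sigma,\lambda)$-smooth distributions if and only if the topologies in $\mathcal M$ have bounded treewidth.*

*Proof.* Sufficiency is Theorem 3.7. Coloured $H$-detection is W[1]-hard on every recursively enumerable class of graphs of unbounded treewidth [9]. Given $H$ from the class of topologies, enumerate $\mathcal M$ until a motif with topology $H$ appears, and apply the first reduction of Theorem 4.2. ∎

### 4.2 Necessity of the Assumptions

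**Theorem 4.4.** *For motifs whose topology is a star, no algorithm achieves either of the following in expected time $f(\ell)\,m^{c}$ with $c$ an absolute constant.*

1. *A $(1/2,1/3)$-approximation, when arbitrary timestamps receive independent noise uniform on $[-\sigma,\sigma]$ with $\sigma\ge\delta/(4\ell)$.*
2. *The exact count with bounded error, either under Laplace noise with $\sigma=\delta$ or on shuffled networks.*

*Proof of 1.* We reduce from finding a multicoloured clique in a graph with vertices $1,\dots,n$ and $r\ge3$ colours. Introduce a variable for each colour, whose domain is the set of vertices of that colour. Introduce a variable for each pair of colours, whose domain is the set of edges between them.

An assignment describes a clique exactly when each chosen edge has the chosen vertices as endpoints. Write each of these equalities as two inequalities. This gives $q=2r(r-1)$ *tests* of the form $F_i(X_i)\le G_i(Y_i)$, where $X_i,Y_i$ are variables and $F_i,G_i$ take values in $[1,n]$. Every variable is tested against at least two different variables.

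The motif has a centre $o$, a leaf $z$, and one leaf for each variable. Its edges are
$$(o,X_i),\ (o,Y_i),\ (z,o)\qquad\text{for }i=1,\dots,q,$$
so $\ell=3q$. Put $\sigma=n$, $\delta=10\sigma q$ and $\tau_i=10\sigma i$. The network has nodes $o^*$ and $z^*$, and one node for each domain element. Before the noise, test $i$ contributes:

- for each $x$ in the domain of $X_i$, a bundle of parallel edges $(o^*,x)$ at time $\tau_i+F_i(x)+\sigma$;
- for each $y$ in the domain of $Y_i$, a bundle of parallel edges $(o^*,y)$ at time $\tau_i+G_i(y)+1-\sigma$;
- a single *separator* $(z^*,o^*)$ at time $\tau_i+5\sigma$.

With $O(n\log(rn))$ edges per bundle, every bundle attains both noise values $-\sigma$ and $\sigma$ with probability at least $0.99$. Whatever the noise, the bundles of test $i$ lie in $[\tau_i-2\sigma,\tau_i+3\sigma]$ and its separator lies in $[\tau_i+4\sigma,\tau_i+6\sigma]$. The total timespan is at most $\delta$.

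Consider an instance. Only $o^*$ has both incoming and outgoing edges, so $o$ maps to $o^*$ and all $q$ separators are used in order. The $i$-th pair of outgoing edges therefore comes from the bundles of test $i$. Each variable is tested against two different variables and the domains are disjoint, so its leaf maps into its own domain.

If $X_i$ and $Y_i$ map to $x$ and $y$, the two timestamps $t<t'$ of the pair satisfy
$$\tau_i+F_i(x)\le t<t'\le\tau_i+G_i(y)+1.$$
So every test holds, and the graph has a multicoloured clique. Conversely, a clique yields an instance whenever the extreme noise values are attained. An approximation algorithm, run with a time limit given by Markov's inequality, would thus decide the clique problem.

*Proof of 2.* We use random self-reducibility by interpolation, in the style of Lipton [11]. In the construction above, replace each bundle by two edges at its extreme times, and leave the separators unperturbed. This gives a fixed network $T$ with $m$ edges and timestamps in $[0,2\delta]$, such that $C_M(T)>0$ exactly when there is a multicoloured clique.

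Let $\nu(t)\propto e^{-|t|/\delta}$. Then $\nu(t)\ge\nu_0=\Omega(1/\delta)$ on $[0,2\delta]$. Form a network $U$ by replacing each edge of $T$ with $N$ parallel edges whose timestamps are drawn independently from $\nu$. For $g=0,\dots,\ell$, let $T_g$ be $U$ together with $g$ copies of every edge of $T$.

An instance uses $\ell$ different triples (source, target, timestamp). The count is therefore a homogeneous polynomial of degree $\ell$ in the multiplicities of the triples. Hence $C_M(T_g)$ is a polynomial in $g$ of degree at most $\ell$, whose coefficient of $g^\ell$ is $C_M(T)$. The $\ell+1$ counts $C_M(T_g)$ determine $C_M(T)$.

It remains to show that each $T_g$ looks random. Compare the multiset of $N'$ independent samples from $\nu$ with the multiset of $N'-1$ samples plus a fixed value $t\in[0,2\delta]$. The likelihood ratio of the second law to the first is $X/(N'\nu(t))$, where $X$ is the multiplicity of $t$. Under the first law $X$ is binomial, so the total variation distance is
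$$\frac12\,\mathbb E\left|\frac{X}{N'\nu(t)}-1\right|\le\frac1{2\sqrt{N'\nu_0}}.$$
Replacing the fixed edges one at a time shows that $T_g$ is within distance $\ell m/(2\sqrt{N\nu_0})$ of a network whose timestamps are all independent samples from $\nu$. Some $N=O(m^2\delta)$ makes this distance at most $1/(100(\ell+1))$.

Such a network is an input with Laplace noise of scale $\delta$. Its law is also invariant under shuffling, so it is a mixture of shuffles. Take an exact algorithm for either model, reduce its error to $1/(100(\ell+1))$ by repetition, and stop it after $100(\ell+1)$ times its expected-time bound. It returns all $\ell+1$ counts correctly with probability at least $0.97$, and so decides the clique problem. ∎

The fixed network $T$ in this proof is $(1,1)$-smooth and has $\delta$ polynomial in $n$. So approximation for stars is hard in the worst case, and the exponent of $\delta/\sigma$ in Theorem 3.7(1) cannot be replaced by an absolute constant.

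## 5 Conclusions

Under smooth timestamps, the order of a motif's edges has no effect on the optimal exponent for approximating its count. Both relaxations are needed. Stars are hard to approximate without noise and hard to count exactly with noise, yet with noise they can be approximated in linear expected time.

Our results are asymptotic, and we have not implemented RUBATO. The factor hidden in Theorem 3.7(1) is $2^{O(\ell^2\log\ell)}$, and reducing it is a natural next problem. It is also open whether one-sided noise, such as exponential delays, is enough, and whether the factor $m^{o(1)}$ for shuffles can be made polylogarithmic.
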